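# Strong approximation of the empirical process with monotone random sample size

Claude

*Autonomous unpublished manuscript*

1\. *Introduction.* An experimenter who draws independent observations does not always fix their number in advance. Sampling may go on until a budget is spent, or until each of several classes has its quota, and the data are then analysed as though the sample size $N$ had been a constant. Pyke (17) justified this practice for the empirical process, which has its usual weak limit whenever $N_t/t\to1$ in probability. Weighted metrics were treated by Pyke and Shorack (18). The limit 1 may also be replaced by a positive random variable (r.v.); see Csörgő (5) and, for general classes of functions, (19), §3·5.

These theorems compare the sample with one whose size can be predicted, and this has two drawbacks. First, the hypothesis may fail for the budget rule itself. If a uniform observation $X$ costs $X^{-2}$ and the budget is $t$, then $t^{-1/2}N_t$ has a limit in law but none in probability. Secondly, the comparison is coarse. Even for sums, a sample size which fluctuates by $t^{1/2}$ about $t$ can produce an error of order $t^{-1/4}$ in the normal approximation (12). Strong approximations are known for sums stopped by a renewal process, but under moment conditions (4). Confidence bands which hold for arbitrary $N$, such as those of (8), must carry an iterated logarithm.

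The two examples with which (17) opens, a time limit and a cost limit, share a property which is not used there: additional observations, wherever inserted, cannot undo the decision to stop. We call such sample sizes *monotone*, and ask how much of the finer fixed-sample theory follows from this property alone. We prove that the approximation of Komlós, Major and Tusnády (10) holds for every monotone sample size, with the same logarithmic error and with absolute constants. So does the inequality of Dvoretzky, Kiefer and Wolfowitz (6), with its exact exponent. We also obtain the Eicker–Jaeschke limit, and a rate of convergence for Kolmogorov's statistic which is within a logarithm of the fixed-sample rate.

The proofs rest on two observations. The law of a sample stopped by a monotone rule depends only on the joint laws of two consecutive samples. And the dyadic construction of (10), when carried out for all sample sizes from a single Brownian bridge, produces nested samples with precisely these joint laws. We may therefore replace the observations by a sequence whose empirical process converges almost surely.

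2\. *The main theorem.* Let $X_1,Y_1,X_2,Y_2,\ldots$ be independent r.v.'s, uniform on $(0,1)$. The $X_i$ are the observations. The marks $Y_i$ carry any further randomness, so that the cost of the $i$th observation, for instance, may be any function of $(X_i,Y_i)$. Let $S_n$ be the unordered sample $\{X_1,\ldots,X_n\}$, let $F_n$ be its empirical distribution function, and put
$$W_n(u)=n^{1/2}[F_n(u)-u],\qquad D_n=\|W_n\|,$$
where $\|\cdot\|$ is the supremum norm on $[0,1]$. The letter $C$ denotes positive absolute constants, not always the same.

A *string* is a finite sequence of points of the unit square. Let $\mathcal A$ be a Borel set of non-empty strings such that any string having a member of $\mathcal A$ as a subsequence, consecutive or not, is itself in $\mathcal A$. If
$$N=\min\{n:((X_1,Y_1),\ldots,(X_n,Y_n))\in\mathcal A\}$$
is finite a.s., we call $N$ a *monotone sample size*. Its median $m$ is the least $n$ with $P[N\le n]\ge\frac12$.

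Constants are monotone. So is the first $n$ at which a sum of non-negative costs exceeds $t$, or given sets have received given quotas, or two observations lie within $\delta$ of each other, or the sample contains an increasing subsequence of given length. Maxima and minima of two monotone sizes are monotone.

The argument of Bollobás and Thomason (1) shows that, for positive integers $k$ and $r$,
$$P[N\le k]\le 2k/m,\qquad P[N>rm]\le2^{-r}.\tag{2·1}$$
Indeed, if $N>rk$ then none of the first $r$ blocks of length $k$ is in $\mathcal A$, so that $P[N>rk]\le P[N>k]^r$. This gives the second inequality. For the first, suppose $k<m$ and take $r=\lfloor(m-1)/k\rfloor\ge m/2k$. Then $\frac12<P[N>rk]\le\exp(-rP[N\le k])$, as required.

Our principal result is

THEOREM 2·1. *Let $N$ be any monotone sample size. On a suitably enlarged probability space there are a Brownian bridge $W$ and a r.v. $\xi\ge0$ such that, a.s.,*
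$$N^{1/2}|W_N(u)-W(u)|\le C\log[2+Nu(1-u)]+\xi\qquad(0\le u\le1),\tag{2·2}$$
*and $P[\xi>y]\le Ce^{-y/C}$ for $y\ge0$. The constants do not depend on $N$.*

For constant $N$ this is the theorem of (10), with the refinement near the end-points due to (3) and (14).

The proof uses three lemmas. Call a sequence $\{\bar X_n\}$ of r.v.'s in $[0,1]$ a *mock sample* if, for each $n\ge0$, the pair $(\bar S_n,\bar S_{n+1})$ of unordered samples has the same law as $(S_n,S_{n+1})$. A bar will always indicate a quantity computed from $\{\bar X_n\}$.

LEMMA 2·1. *Let $N$ be monotone, let $\{\bar X_n\}$ be a mock sample, and let $V$ be an independent uniform r.v. There is a function $\phi$ of finite samples, non-decreasing under inclusion, such that with*
$$\bar N=\min\{n:\phi(\bar S_n)\ge V\}$$
*the pair $(\bar N,\bar S_{\bar N})$ has the same law as $(N,S_N)$.*

*Proof.* Let $\phi(S)$ be the probability that the points of $S$, put in random order and given independent uniform marks, form a string in $\mathcal A$. A random ordering of a sample induces a random ordering of any subsample, so $\phi$ is non-decreasing. Moreover
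$$P[N\le n\mid S_n]=\phi(S_n),\qquad P[N\le n-1\mid S_{n-1},X_n]=\phi(S_{n-1}).$$
Hence, for bounded measurable $f$,
$$E[f(S_n);N=n]=E[f(S_n)\{\phi(S_n)-\phi(S_{n-1})\}].$$
The right-hand side involves only the law of $(S_{n-1},S_n)$, and so is unchanged when bars are added. Since $\phi(\bar S_n)$ is non-decreasing in $n$, the difference $\phi(\bar S_n)-\phi(\bar S_{n-1})$ is the conditional probability of $[\bar N=n]$ given the whole mock sample. The right-hand side therefore equals $E[f(\bar S_n);\bar N=n]$, which proves the lemma.

We next show how mock samples may be built. Let $0\le p<1$, let $B_n$ be binomial with parameters $(n,p)$, and let $\Phi$ be the standard normal distribution function. Set
$$q_p(n,z)=\min\{k:P[B_n\le k]\ge\Phi(z)\}.$$

LEMMA 2·2. *Let $\{X_n'\}$ and $\{X_n''\}$ be mock samples and $Z$ a standard normal r.v., the three being independent. Put $L_n=q_p(n,Z)$. Then $L_{n+1}-L_n$ is 0 or 1, and*
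$$\bar S_n=\{pX_i':i\le L_n\}\cup\{p+(1-p)X_i'':i\le n-L_n\}$$
*defines a mock sample.*

*Proof.* The number
$$P[B_{n+1}\le k]=P[B_n\le k]-pP[B_n=k]$$
lies between $P[B_n\le k-1]$ and $P[B_n\le k]$. It follows that $L_n\le L_{n+1}\le L_n+1$, and that
$$P[L_n=k,\ L_{n+1}=k+1]=P[L_n\le k]-P[L_{n+1}\le k]=pP[B_n=k].$$
Thus $(L_n,L_{n+1})$ has the same law as $(nF_n(p),(n+1)F_{n+1}(p))$. Given this pair, with $L_n=k$, the pair $(\bar S_n,\bar S_{n+1})$ is formed either from $(S_k',S_{k+1}',S_{n-k}'')$ or from $(S_k',S_{n-k}'',S_{n-k+1}'')$. Each of these triples has the law it would have for two independent genuine samples. The conditional law of $(\bar S_n,\bar S_{n+1})$ is therefore the required one, and the lemma follows.

We say that the two sequences have been *spliced at $p$ by means of $Z$*.

Now attach independent standard normal r.v.'s $Z_I$ to the closed dyadic intervals $I\subset[0,1]$. An interval of length $2^{-j}$ is said to have *rank* $j$. For $u\in I$, let $\Lambda_I(u)$ be the distance from $u$ to the nearer end of $I$, divided by $|I|$, and let $\Lambda_I=0$ elsewhere. Lévy's series
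$$W=\sum_I|I|^{1/2}Z_I\Lambda_I\tag{2·3}$$
defines a Brownian bridge.

Let particles $1,2,\ldots$ enter $[0,1]$ in turn. The $k$th particle to enter $I$ passes to the left half of $I$ if $q_{1/2}(k,Z_I)>q_{1/2}(k-1,Z_I)$, and otherwise to the right half. Let $\bar X_n$ be the point common to all the intervals entered by the $n$th particle. For a single $n$ this is the construction of (10). (A similar recursive use of monotone couplings, for random trees, occurs in (13).)

The sequence $\{\bar X_n\}$ is a mock sample. To see this, stop each particle at rank $J$ and place it uniformly and independently in the interval it has reached. The resulting sequence is obtained from genuine samples by $2^J-1$ splicings, and so is a mock sample. Its terms are within $2^{-J}$ of the $\bar X_n$, and we may let $J\to\infty$. We call $\{\bar X_n\}$ the *dyadic sample*. Each $\bar X_n$ is uniform, so that a.s. none is a dyadic rational.

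LEMMA 2·3. *For each $m\ge1$ there is a r.v. $\zeta\ge0$, with $P[\zeta>y]\le Ce^{-y/4}$, such that the dyadic sample a.s. satisfies, for all $n\ge1$ and $0\le u\le1$,*
$$n^{1/2}|\bar W_n(u)-W(u)|\le C\{\log[2+nu(1-u)]+|\log(n/m)|+\zeta\}.\tag{2·4}$$
*In particular, $\|\bar W_n-W\|=O(n^{-1/2}\log n)$ a.s.*

*Proof.* We follow the fixed-sample argument in (16), chapter 10, and (11), keeping the estimates uniform in $n$. Tusnády's lemma, proved in (2), states that $d=2q_{1/2}(k,z)-k$ satisfies
$$|d|\le2+k^{1/2}|z|,\qquad|d-k^{1/2}z|\le2+\tfrac14z^2\tag{2·5}$$
for all $k$ and $z$.

By right-continuity we may suppose that $u$ is not a dyadic rational. Let $I_j$ be the interval of rank $j$ containing $u$, and let $n_j$ be the number of points of $\bar S_n$ in $I_j$. Write
$$Z_j=Z_{I_j},\quad\alpha_j=1+Z_j^2,\quad\mu_j=n2^{-j},\quad d_j=2q_{1/2}(n_j,Z_j)-n_j,\quad\theta=2^{-1/2}.$$
Take $J=\lceil\log_2n\rceil$, so that $\mu_J\le1$. The linear interpolant of $n^{1/2}\bar W_n$ on the grid of mesh $2^{-J}$ has the value $\sum_{j<J}d_j\Lambda_{I_j}(u)$ at $u$, and the error of interpolation there is at most $n_J$. If $\Delta$ denotes the left-hand side of (2·4), then (2·3) gives
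$$\Delta\le\sum_{j<J}\Lambda_{I_j}(u)|d_j-\mu_j^{1/2}Z_j|+n_J+\sum_{j\ge J}\theta^{j-J}|Z_j|.\tag{2·6}$$

Put $r_j=|n_j^{1/2}-\mu_j^{1/2}|$. Since $n_{j+1}=\frac12(n_j\pm d_j)$, the first part of (2·5) gives, for $n_j\ge1$,
$$|n_{j+1}^{1/2}-\theta n_j^{1/2}|\le|d_j|(2n_j)^{-1/2}\le\theta(2+|Z_j|).$$
The left-hand side vanishes when $n_j=0$. Thus $r_0=0$ and $r_{j+1}\le\theta(r_j+2+|Z_j|)$, and Schwarz's inequality yields
$$r_j^2\le C\sum_{i<j}\theta^{j-i}\alpha_i.$$
Using the second part of (2·5), we obtain
$$|d_j-\mu_j^{1/2}Z_j|\le2+\tfrac14Z_j^2+r_j|Z_j|\le C\sum_{i\le j}\theta^{j-i}\alpha_i,$$
and similarly
$$n_J\le2+2r_J^2\le C\sum_{i\le J}\theta^{J-i}\alpha_i.$$

Let $k$ be the largest integer not exceeding $J$ for which $\min(u,1-u)\le2^{-k}$. Then each of $I_0,\ldots,I_k$ contains 0 or 1, and
$$\Lambda_{I_j}(u)\le\min(1,2^{j-k}),\qquad J-k\le C\log[2+nu(1-u)].\tag{2·7}$$
Substitute these estimates in (2·6). The coefficient of $\alpha_i$ is at most $C\theta^s$, where $s$ is the distance from $i$ to $[k,J]$. Consequently
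$$\Delta\le C\sum_{s\ge0}\theta^s\sum_{i=(k-s)^+}^{J+s}\alpha_i.\tag{2·8}$$

Consider the finite chains of dyadic intervals, each a half of the one before, which begin with an interval of rank $l$ containing 0 or 1. Let $\zeta_l$ be the supremum of $\sum(Z_I^2-8)$ over these chains. There are at most $2^i$ chains with $i$ members, and $E\exp(Z_I^2/4)=2^{1/2}$. Hence
$$P[\zeta_l>y]\le e^{-y/4}\sum_{i\ge1}(2^{3/2}e^{-2})^i\le e^{-y/4}.$$
It follows that
$$\zeta=\sup_{l\ge0}(\zeta_l-|l-\log_2m|)^+$$
has the stated tail, and it depends on neither $n$ nor $u$. The inner sum in (2·8) is at most
$$9(J-k+2s+1)+\zeta+(J-k+s)+|J-\log_2m|.$$
Summing over $s$ and applying (2·7), we obtain (2·4).

*Proof of Theorem* 2·1. Apply Lemma 2·1 to the dyadic sample, and put $n=\bar N$ in (2·4), with $m$ the median of $N$. By (2·1),
$$P[|\log(\bar N/m)|>y]\le Ce^{-y}.$$
The assertion therefore holds for $(\bar S_{\bar N},W)$. Now $S_N$ has the same law as $\bar S_{\bar N}$. We may thus adjoin to the original space a process whose conditional law given $S_N$ is that of $W$ given $\bar S_{\bar N}$. The least $\xi\ge0$ satisfying (2·2) is a function of the stopped sample and the bridge, so its law is preserved. This completes the proof.

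Weighted metrics, proposed at the end of (17), are now easily handled. The theorem also covers the limiting weight $[u(1-u)]^{1/2}$, for which there is no weak convergence. Write $v=u(1-u)$ and
$$T_n=\sup_{0<u<1}v^{-1/2}|W_n(u)|,\qquad a_n=(2\log\log n)^{1/2},\qquad b_n=a_n^2+\tfrac12\log\log\log n-\tfrac12\log\pi.$$
Eicker (7) and Jaeschke (9) proved that $P[a_nT_n-b_n\le y]\to\exp(-2e^{-y})$ for every $y$.

COROLLARY 2·1. *Let $N$ run through monotone sample sizes whose medians $m$ tend to infinity, and let $W$ be as in Theorem 2·1. Then $\sup v^{\delta-1/2}|W_N-W|\to0$ in probability for each $0<\delta\le\frac12$, and*
$$P[a_NT_N-b_N\le y]\to\exp(-2e^{-y}).$$

*Proof.* By (2·1), both $N/m$ and $m/N$ are $O_p(1)$, and $EN\le2m$. Fix a small $\epsilon>0$. By Wald's identity, the probability that $S_N$ meets the set $[v<\epsilon/m]$ is at most $8\epsilon$. Outside this event, $|W_N|\le2N^{1/2}v$ on that set. On the complementary set, (2·2) gives $v^{\delta-1/2}|W_N-W|=O_p(m^{-\delta}\log m)$ uniformly. Since $v^{\delta-1/2}W\to0$ a.s. at both end-points, and $\epsilon$ is arbitrary, the first assertion follows.

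As a function of $\log[u/(1-u)]$, the process $v^{-1/2}W$ is a stationary Ornstein–Uhlenbeck process. Its maximum modulus over an interval of length $L$ is asymptotic in probability to $(2\log L)^{1/2}$. Let $T^*$ be the supremum of $v^{-1/2}|W|$ over $A=[v\ge m^{-1}\log m]$. Then $T^*/a_m\to1$ in probability. By (2·2) and the preceding paragraph,
$$\sup_{A}v^{-1/2}|W_N-W|=o_p(1/a_m),\qquad\sup_{A^c}v^{-1/2}|W_N|=O_p((\log\log\log m)^{1/2}).$$
Hence $a_m(T_N-T^*)\to0$ in probability. The law of $T^*$ depends only on $m$, and the constant $m$ is itself a monotone sample size. Thus $a_mT_N-b_m$ has the same limit law as $a_mT_m-b_m$. Finally, $\log\log N-\log\log m=O_p(1/\log m)$, so that $a_m,b_m$ may be replaced by $a_N,b_N$.

3\. *Kolmogorov's statistic.* The two results of this section require more than Theorem 2·1. For the first, we use a different mock sample for each short interval of values of $u$.

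THEOREM 3·1. *For every monotone sample size $N$ and all $x\ge0$,*
$$P[D_N>x]\le Ce^{-2x^2}.$$

*Proof.* We begin with some preliminary estimates. Let $D^*=\sup_n\bar D_n$ for the dyadic sample. Use the trivial bound $\bar D_n\le n^{1/2}$ when $n\le\zeta$, and (2·4) with $m=1$ when $n>\zeta$. This gives $D^*\le\|W\|+C+C\zeta^{1/2}$, whence
$$E\exp[(D^*)^2/C]<\infty.\tag{3·1}$$

Next let $0<p<1$ and $H(a,p)=a\log(a/p)+(1-a)\log[(1-a)/(1-p)]$. The inequality of Alfers and Dinges, in the form proved by Zubkov and Serov (20), states that for $1\le k\le n-1$,
$$P[B_n\le k-1]\le\Phi\big(\operatorname{sgn}(k-np)\,[2nH(k/n,p)]^{1/2}\big)\le P[B_n\le k].$$
Suppose that $d=|q_p(n,z)-np|-1$ is positive. Apply the inequality to the integer $k$ adjacent to $q_p(n,z)$ on the side of $np$. With Taylor's formula, this gives
$$z^2\ge2nH(k/n,p)=\frac{d^2}{n}\int_0^1\frac{2(1-t)\,dt}{p_t(1-p_t)},\qquad p_t=p+t(k/n-p).$$
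We bound the integral in two ways. First, $[p_t(1-p_t)]^{-1}\ge4+4(2p_t-1)^2$, and $\int_0^12(1-t)(b+ct)^2dt\ge b^2/3$ for all real $b,c$. Hence
$$|q_p(n,z)-np|\le1+n^{1/2}|z|/\kappa,\qquad\text{where}\quad\kappa^2=4+\tfrac43(1-2p)^2.\tag{3·2}$$
Secondly, let $s\ge1$ and $s^2\ge np$, and put $\tau=d/s$. Then $np_t\le s^2(1+t\tau)$, and integration gives $\frac12z^2\ge(1+\tau)\log(1+\tau)-\tau$. Let $g(z)\ge1$ be the solution of $g\log g-g+1=\frac12z^2$. We conclude that
$$|q_p(n,z)-np|\le s\,g(z).\tag{3·3}$$
Both (3·2) and (3·3) are trivial if $d\le0$ or $p=0$. Note that $g(z)=o(z^2)$ as $|z|\to\infty$.

We may now assume that $x\ge2$. Since $D_n\le n^{1/2}$, only sample sizes $n>x^2$ matter. Replacing each $X_i$ by $1-X_i$ preserves monotonicity, so it suffices to consider $0\le u\le\frac12$. Put $K=\lceil x^2\rceil$ and $h=1/(2K)$. Fix $p=ih$, where $0\le i<K$, and let $p'=h/(1-p)$, so that $p'\le x^{-2}$.

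Splice the dyadic sample, on the left, with a genuine sample at $p'$ by means of $Z'$. Then splice a second genuine sample, on the left, with the result at $p$ by means of $Z$. All the ingredients are taken to be independent. We obtain a mock sample in which the dyadic sample occupies $[p,p+h]$. Denote its empirical process by $\tilde W_n$, and write
$$L=q_p(n,Z),\qquad M=q_{p'}(n-L,Z'),\qquad\mu=(n-L)p'.$$
Since $\mu-nh=-p'(L-np)$, we have for $0\le t\le1$
$$n^{1/2}\tilde W_n(p+th)=(1-tp')(L-np)+t(M-\mu)+M^{1/2}\bar W_M(t),$$
the last term being zero if $M=0$.

For $n>x^2$, the number $s=n^{1/2}/x$ satisfies $s\ge1$ and $s^2\ge\mu$. With $G=g(Z')$, (3·3) gives $|M-\mu|\le sG$, and hence $M\le2s^2G$. Together with (3·2), this shows that
$$\sup_{n>x^2}\ \sup_{p\le u\le p+h}|\tilde W_n(u)|\le\frac{|Z|}{\kappa}+\frac{\Theta}{x},\qquad\Theta=1+G+(2G)^{1/2}D^*.\tag{3·4}$$
The r.v. $\Theta$ is independent of $Z$, and its law does not depend on $x$ or $p$. It has finite exponential moments of every order. This follows from (3·1), because $G$ has such moments, is independent of $D^*$, and satisfies $(2G)^{1/2}D^*\le\epsilon(D^*)^2+G/(2\epsilon)$ for every $\epsilon>0$.

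For $a>0$ and real $b$, a shift of the normal density gives $P[Z>a-b]\le a^{-1}\exp(ab-\frac12a^2)$. Take $a=\kappa x$ and $b=\kappa\Theta/x$, and recall that $4\le\kappa^2\le16/3$. Lemma 2·1 and (3·4) then yield
$$P\Big[\sup_{p\le u\le p+h}|W_N(u)|>x\Big]\le\frac Cx\exp\{-2x^2-\tfrac23x^2(1-2p)^2\}.$$
As $i$ varies, $1-2p$ takes the values $l/K$, $1\le l\le K$. Since
$$\sum_{l\ge1}\exp(-\tfrac23x^2l^2/K^2)\le CK/x\le Cx,$$
summation over $i$ completes the proof.

THEOREM 3·2. *For every monotone sample size $N$ with median $m$,*
$$\sup_x\big|P[D_N\le x]-P[\|W\|\le x]\big|\le Cm^{-1/2}\log2m.$$

*Proof.* We work with the dyadic sample and the bridge (2·3). Outside the event $[\zeta>4\log2m]$, which has probability at most $C/m$, (2·4) gives for all $n$
$$\big|\bar D_n-\|W\|\big|\le\epsilon(n),\qquad\epsilon(n)=C[\min(n,m)]^{-1/2}\log2m.$$
It therefore suffices to show that, for every $x$,
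$$P\big[\,\big|\|W\|-x\big|\le\epsilon(\bar N)\big]\le C\epsilon(m).\tag{3·5}$$
The difficulty is that $\bar N$ depends on $W$ and may be much smaller than $m$. Let $Z$ and $\Lambda$ be the r.v. and the function attached to the interval $[0,1]$, and write $W=Z\Lambda+W'$. Let $\mathcal G$ be the $\sigma$-field generated by $V$ and all the other $Z_I$.

We first bound the conditional density of $\|W\|$ given $\mathcal G$. Put
$$\beta=\tfrac14\max_{|I|=1/32}|I|^{1/2}|Z_I|,\qquad R=\sup_{0<u<1}|W'(u)|\Lambda(u)^{-1/3}.$$
Then $P[\beta\le t]\le Ct^{32}$. Also $R$, being an a.s. finite Gaussian supremum, has moments of all orders. Each $|I|^{1/2}Z_I$ is a second difference of $W$, up to sign. Hence the convex function $\psi(z)=\|z\Lambda+W'\|$ is everywhere at least $\beta$.

If the norm defining $\psi(z)$ is attained at $u^*$, then $\beta\le(|z|+R)\Lambda(u^*)^{1/3}$, and one of $\pm\Lambda(u^*)$ is the slope of a supporting line of $\psi$ at $z$. Thus $|\psi'(z)|\ge\beta^3(|z|+R)^{-3}$ almost everywhere, and $\psi$ takes each value at most twice. The conditional density of $\|W\|=\psi(Z)$ is consequently bounded by
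$$\Gamma=C(1+R)^3\beta^{-3}.$$
By Schwarz's inequality, $E\Gamma^4<\infty$.

We next enclose $[\bar N\le k]$ in an event of $\mathcal G$. Let $U_k$ consist of the first $k$ points of the dyadic sample to fall in the left half of $[0,1]$, together with the first $k$ to fall in the right half. This set does not depend on $Z$, and it contains $\bar S_k$. Thus $E_k=[\phi(U_k)\ge V]$ belongs to $\mathcal G$ and contains $[\bar N\le k]$.

On the other hand, $U_k\subset\bar S_{4k}$ whenever $k\le q_{1/2}(4k,Z)\le3k$. This last event is independent of $\mathcal G$, and has probability at least $\frac34$ by Chebyshev's inequality. By (2·1),
$$\tfrac34P(E_k)\le P[\bar N\le4k]\le8k/m.$$
Conditioning on $\mathcal G$ and applying Hölder's inequality, we obtain for $k\le m$
$$P\big[\tfrac12k<\bar N\le k,\ \big|\|W\|-x\big|\le\epsilon(\bar N)\big]\le C\epsilon(k)E[\Gamma;E_k]\le C\epsilon(k)(k/m)^{3/4}=C\epsilon(m)(k/m)^{1/4}.$$
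The sum of these bounds over $k=1,2,4,\ldots$, with $k\le m$, is at most $C\epsilon(m)$. The remaining values of $\bar N$ exceed $\frac12m$, and contribute at most $C\epsilon(m)E\Gamma$. This proves (3·5), and with it the theorem.

*Remark.* The order $\log N$ of the uniform error in Theorem 2·1 cannot be improved for any sample sizes which tend to infinity in probability. Over an interval of length $(\log N)/(2N)$, the function $N^{1/2}W_N$ falls by at most $\frac12\log N$. By Lévy's modulus of continuity, $N^{1/2}W$ falls by $(1+o_p(1))\log N$ over some such interval. Every coupling therefore has
$$N^{1/2}\|W_N-W\|\ge(\tfrac14-o_p(1))\log N.$$
For constant $N$ this argument is given in (21).

Theorem 2·1 remains true on $[N\ge2]$ if the observation which ends the sampling is discarded, as may happen under a budget. The process $n^{1/2}W_n$ then changes by at most 1, and $n^{1/2}W$ by at most $\|W\|$. Monotonicity, however, cannot simply be dropped: the first $n$ with $D_n>x$ is finite a.s. for every $x$.

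We have not determined the best constant in Theorem 3·1, which is 2 for constant sample sizes (15). Nor do we know whether the logarithm in Theorem 3·2 can be removed.

## REFERENCES

(1) BOLLOBÁS, B. and THOMASON, A. Threshold functions. *Combinatorica* **7** (1987), 35–38.

(2) BRETAGNOLLE, J. and MASSART, P. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** (1989), 239–256.

(3) CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. Weighted empirical and quantile processes. *Ann. Probab.* **14** (1986), 31–85.

(4) CSÖRGŐ, M., DEHEUVELS, P. and HORVÁTH, L. An approximation of stopped sums with applications in queueing theory. *Adv. in Appl. Probab.* **19** (1987), 674–690.

(5) CSÖRGŐ, S. On weak convergence of the empirical process with random sample size. *Acta Sci. Math. (Szeged)* **36** (1974), 17–25; correction, 375–376.

(6) DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** (1956), 642–669.

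(7) EICKER, F. The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** (1979), 116–138.

(8) HOWARD, S. R. and RAMDAS, A. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli* **28** (2022), 1704–1728.

(9) JAESCHKE, D. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** (1979), 108–115.

(10) KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** (1975), 111–131.

(11) KRISHNAPUR, M. One idea and two proofs of the KMT theorems. arXiv:2008.03287 (2020).

(12) LANDERS, D. and ROGGE, L. The exact approximation order in the central-limit-theorem for random summation. *Z. Wahrsch. Verw. Gebiete* **36** (1976), 269–283.

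(13) LUCZAK, M. and WINKLER, P. Building uniformly random subtrees. *Random Structures Algorithms* **24** (2004), 420–443.

(14) MASON, D. M. and VAN ZWET, W. R. A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* **15** (1987), 871–884.

(15) MASSART, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** (1990), 1269–1283.

(16) POLLARD, D. *A user's guide to measure theoretic probability* (Cambridge University Press, 2002).

(17) PYKE, R. The weak convergence of the empirical process with random sample size. *Proc. Cambridge Philos. Soc.* **64** (1968), 155–160.

(18) PYKE, R. and SHORACK, G. R. Weak convergence and a Chernoff–Savage theorem for random sample sizes. *Ann. Math. Statist.* **39** (1968), 1675–1685.

(19) VAN DER VAART, A. W. and WELLNER, J. A. *Weak convergence and empirical processes* (Springer; New York, 1996).

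(20) ZUBKOV, A. M. and SEROV, A. A. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* **57** (2013), 539–544.

(21) The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842 (2026).
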